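\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\T}{^{\top}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\title{Tensor Unfolding Is Optimal up to Constants\\ at Every Level of the Sum-of-Squares Hierarchy}
\author{Claude}
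\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a unit vector $v\in\R^n$ from a spiked tensor $X=\lambda\,v^{\otimes p}+Z$ with symmetric Gaussian noise. Unfolding succeeds at $\lambda\asymp n^{(p-2)/4}$, and larger spectral methods lower the constant. We prove that no fixed level of the sum-of-squares hierarchy gains more than a constant: for every order $p\ge3$ and every level $\ell\ge p$, the value of the relaxation on the noise is of order exactly $n^{(p-2)/4}$. Earlier lower bounds for general levels lose a factor that grows with $n$. For even $p$, we also prove that each level has a sharp phase transition at this value, where the overlap with the signal jumps from $0$ to $1$. The main idea is an isoperimetric inequality for tensor networks. It shows that the corrections needed to make a hypersymmetric matrix positive semidefinite close up after finitely many steps.
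\end{abstract}

\section{Introduction}

The object of this paper is the spiked tensor model of \citet{MR14},
\begin{equation}\label{eq:model}
X=\lambda\,v^{\otimes p}+Z,\qquad Z=\frac1{p!}\sqrt{\frac pn}\sum_{\pi\in\mathfrak S_p}G^{\pi},
\end{equation}
where $v\in\mathbb S^{n-1}$, $\lambda\ge0$, and $G\in(\R^n)^{\otimes p}$ has independent standard Gaussian entries. The maximum likelihood estimator of $v$ maximizes the form $X(x)=\langle X,x^{\otimes p}\rangle$ over the unit sphere. We ask how large $\lambda$ must be for the \emph{sum-of-squares} (SoS) relaxations of this problem to find $v$, when the order $p\ge3$ and the level of the relaxation are fixed and $n\to\infty$.

\subsection{Motivation}

For $p=2q$, \citet{SMG26} showed that the square unfolding of $X$ has a sharp transition at $\lambda=\sqrt{q!/(p-1)!}\;n^{(p-2)/4}$. This is the scale at which polynomial-time recovery is conjectured to stop. The constant is not fundamental, since it can be made arbitrarily small at the price of a larger polynomial running time \citep{KX25,Li25}. The precise form of the conjecture is therefore that \emph{no single polynomial-time method works at $\lambda=o(n^{(p-2)/4})$}.

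The usual evidence for hardness does not reach this statement. Polynomial time is commonly modeled by polynomials of degree $\log n$, and their advantage already diverges at $\lambda\asymp(n/\log n)^{(p-2)/4}$ \citep{KWB22}. One has to analyze a class of algorithms directly.

The SoS hierarchy \citep{Las01,Par03} is the natural class, and it is closely tied to unfolding. \citet{SMG26} call a matrix \emph{hypersymmetric} if it is the square unfolding of a symmetric tensor. They ask how their analysis relates to hierarchies of larger matrices, and whether high-order symmetries can ever have a significant effect. The moment matrices of SoS are the positive semidefinite hypersymmetric matrices. The power of the hierarchy thus measures how strongly hypersymmetry constrains positivity.

\subsection{State of the Art}

Write $\sos_\ell(Z)$ for the value of the level-$\ell$ (degree-$2\ell$) relaxation on the noise.

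\paragraph{Upper bounds.} \citet{HSS15}, \citet{BGL17}, \citet{RRS17} and \citet{WEM19} obtained the tradeoff $(n/\ell)^{(p-2)/4}$ up to logarithms, with SoS or with related spectral certificates. \citet{KX25} removed the logarithms for Kikuchi matrices, whose limiting spectrum was then identified by \citet{BKNPW26a}.

\paragraph{Lower bounds.} \citet{HSS15} treated degree four up to logarithms. For even $p$, \citet{BGL17} determined the value at the lowest level, $2\ell=p$, up to a constant. For higher levels, \citet{HKPRSS17} and \citet{PR20} proved lower bounds that lose a factor $n^{\varepsilon}$ and remain valid up to degree $n^{\Omega(\varepsilon)}$.

These last results use the \emph{pseudo-calibration} method of \citet{BHKKMP19}, which truncates the likelihood ratio at some degree $D$. The truncation error is controlled by making $(\lambda/n^{(p-2)/4})^D$ polynomially small in $n$. If this ratio is a constant, one needs $D\gtrsim\log n$, and the norm of the truncated likelihood ratio then diverges. Sharper norm bounds alone therefore do not remove the loss.

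For other problems, exact constants were recently obtained for the basic semidefinite relaxations, namely the Lov\'asz theta function \citep{PX26} and ellipsoid fitting \citep{CPTX26}. To our knowledge, the order of $\sos_\ell(Z)$ at a general fixed level has remained open.

\subsection{Contributions}

Let $\lambda_\ell=\E\sos_\ell(Z)$. We prove that, for all fixed $\ell\ge p\ge3$ and all large $n$,
\[
c_{p,\ell}\;n^{(p-2)/4}\le\lambda_\ell\le C_p\,(n/\ell)^{(p-2)/4},\qquad c_{p,\ell}>0
\]
(Theorem~\ref{thm:value}). The lower bound is the main result. For even $p$, we prove that $\lambda_\ell$ is a sharp threshold (Theorem~\ref{thm:transition}): the value on the spiked tensor is asymptotic to $\max(\lambda,\lambda_\ell)$, and the overlap of the optimal solution tends to $0$ below $\lambda_\ell$ and to $1$ above. Hence some fixed level recovers the signal when $\lambda$ is any constant multiple of $n^{(p-2)/4}$, and every fixed level is dominated by the noise when $\lambda=o(n^{(p-2)/4})$ (Corollary~\ref{cor:scale}).

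The difficulty comes from the non-square unfoldings. Suppose that $p=4$ and that we want fourth moments correlated with $Z$. The $n\times n^3$ unfolding of $Z$ is then an off-diagonal block of the moment matrix, and it is too large by a factor $\sqrt n$. Positivity forces us to add its square to the sixth moments. Hypersymmetry forces us to add all the reshufflings of that square. At higher levels some of these are again too large, and so on. We show that this process of cutting and doubling tensor networks preserves an isoperimetric inequality, so it generates only finitely many networks. Truncating by this inequality, rather than by degree, preserves positivity at leading order.

Several ingredients are borrowed. The factorization along extreme minimum cuts is due to \citet{BHKKMP19}. Our matrices are Wick-ordered versions of the graph matrices of \citet{AMP16} and the tensor networks of \citet{KMW24}; see \citet{Has17} for the role of minimum cuts. Our weights are reflection-positive edge-coloring models in the sense of \citet{Sze07}. Creation operators are a classical tool for norm bounds; see \citet{BKNPW26b} for recent work. The upper bound uses the symmetrized matrices of \citet{BGL17} and \citet{RRS17}, and is the analogue on the sphere of the theorem of \citet{KX25}.

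Section~\ref{sec:prelim} introduces the relaxation and the diagram notation. Section~\ref{sec:results} states the results, Section~\ref{sec:discussion} discusses what remains open, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All parameters other than $n$, $\lambda$ and $v$ are fixed, and implicit constants may depend on them. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The notation $Y=O_P(t)$ means that $Y/t$ is bounded in probability. The projector of $(\R^n)^{\otimes k}$ onto the symmetric tensors is $\Pi_k$, or simply $\Pi$, and its rank is $n_k=\binom{n+k-1}{k}$. For a tensor $A$ of order $k$ we set $A(x)=\langle A,x^{\otimes k}\rangle$. In particular $Z(x)=\sqrt{p/n}\;G(x)$.

\subsection{The Sum-of-Squares Hierarchy}

A \emph{level-$\ell$ pseudo-expectation} is a linear functional $\pE$ on the polynomials of degree at most $2\ell$, viewed as functions on $\mathbb S^{n-1}$, such that $\pE 1=1$ and $\pE g^2\ge0$ whenever $\deg g\le\ell$. The relaxation of $\max_{|x|=1}F(x)$ is
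\[
\sos_\ell(F)=\max_{\pE}\ \pE F(x),
\]
a semidefinite program of size $n^{O(\ell)}$. Its value is nonincreasing in $\ell$. We use four standard facts.

\begin{enumerate}
\item[(F1)] \emph{Cauchy--Schwarz.} If $g,h$ are vectors of polynomials of degree at most $\ell$, then $|\pE\langle g,Wh\rangle|\le\|W\|\,(\pE|g|^2\;\pE|h|^2)^{1/2}$.
\item[(F2)] \emph{Duality.} If $c>\sos_\ell(F)$, then $c-F$ agrees on the sphere with a sum of squares of polynomials of degree at most $\ell$.
\item[(F3)] \emph{Homogenization.} If a form of degree $2\ell$ agrees on the sphere with such a sum, then it is a sum of squares of forms of degree $\ell$. Indeed, on the sphere each polynomial can be written as $g_j+h_j$, with forms of degrees $\ell$ and $\ell-1$. Taking even parts gives $\sum_j(g_j^2+|x|^2h_j^2)$.
\item[(F4)] \emph{Concentration.} For $\ell\ge p$ we have $\|\pE x^{\otimes p}\|_F\le1$. Hence $G\mapsto\sos_\ell(F+G)$ is $1$-Lipschitz, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
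\end{enumerate}

\subsection{Diagrams}

An \emph{$(a,b)$-diagram} $\alpha$ consists of a finite set $V_\alpha$ of \emph{nodes}, each with $p$ numbered \emph{ports}; $a$ numbered \emph{row legs}; $b$ numbered \emph{column legs}; and a perfect matching of all ports and legs, whose pairs are called \emph{edges}. Two legs may be matched together, and so may two ports of one node. Diagrams are considered up to renaming of the nodes, and $|\alpha|=|V_\alpha|$ may be zero. The transpose $\alpha\T$ exchanges row and column legs. The concatenation $\alpha\beta$ joins the column legs of $\alpha$ to the row legs of $\beta$.

A labeling of the edges by $[n]$ gives a multi-index $I(u)\in[n]^p$ to each node $u$. The $n^a\times n^b$ matrix of the diagram is
\[
M_\alpha[i,j]=n^{-p|\alpha|/4}\sum\ \wick{\prod_{u\in V_\alpha}G_{I(u)}}\,,
\]
where the sum runs over the labelings that read $i$ on the row legs and $j$ on the column legs, and $\wick{\;\cdot\;}$ is the Wick product. Permuting the legs of $\alpha$ permutes the indices of $M_\alpha$. A single node attached to $p$ legs gives an unfolding of $n^{-p/4}G$.

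A set $S\subseteq V_\alpha$ defines two sides: the row legs together with $S$, and the column legs together with $V_\alpha\setminus S$. An edge joining the two sides is \emph{cut}. Let $\kappa_\alpha(S)$ be the number of cut edges, and let $\kappa(\alpha)=\min_S\kappa_\alpha(S)$. For $U\subseteq V_\alpha$, let $\delta(U)$ be the number of edges with exactly one end in $U$, and let $\col(U)$ be the number of edges from $U$ to column legs.

\subsection{Useful Tools from Gaussian Analysis}

We refer to \citet{Jan97} for the following facts. Wick's product formula reads
\begin{equation}\label{eq:wick}
M_\alpha M_\beta=\sum_{\pi}n^{\,l(\pi)-p|\pi|/2}\,M_{\gamma(\pi)}.
\end{equation}
Here $\pi$ is a partial matching between $V_\alpha$ and $V_\beta$, with $|\pi|$ pairs. We identify the column legs of $\alpha$ with the row legs of $\beta$, identify equally numbered ports of matched nodes, and delete these nodes. The edges then join into paths, which are the edges of $\gamma(\pi)$, and into $l(\pi)$ closed loops.

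On Gaussian $L^2$, the annihilation operator $D_I=\partial/\partial G_I$ has as adjoint the creation operator $D_I^*=G_I-D_I$, and $D_ID_J^*-D_J^*D_I=\mathbf 1_{I=J}$. On the space $\cP_m$ of polynomials of degree at most $m$ we have $\sum_I\|D_Ih\|_{L^2}^2\le m\|h\|_{L^2}^2$. As a multiplication operator,
\[
\wick{\prod_{u\in V}G_{I(u)}}\;=\sum_{S\subseteq V}\ \prod_{u\in S}D^*_{I(u)}\prod_{u\notin S}D_{I(u)} .
\]
Accordingly we write $M_\alpha=\sum_S O_{\alpha,S}$. Throughout, $m=\lceil\log^3n\rceil$, and $\|\cdot\|_*$ denotes the norm of an operator compressed to vectors with entries in $\cP_m$.

\begin{lemma}[Moment Transfer]\label{lem:transfer}
If $A$ is a matrix of size $n^{O(1)}$ whose entries are polynomials in $G$ of bounded degree, then $\E\|A\|\le(1+o(1))\|A\|_*$.
\end{lemma}
\begin{proof}
Let $k=\lceil\log^2n\rceil$. Then $\E\|A\|^{2k}\le\sum_j\E\langle e_j,(A\T A)^ke_j\rangle$. For large $n$, all the vectors met in computing $(A\T A)^ke_j$ have entries in $\cP_m$. So the sum is at most $n^{O(1)}\|A\|_*^{2k}$.
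\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Cutting and Folding Diagrams}

The first lemma bounds the norm of any diagram without logarithmic factors.

\begin{lemma}[Norm]\label{lem:norm}
Every $(a,b)$-diagram satisfies $\E\|M_\alpha\|=O\big(n^{(a+b)/4-\kappa(\alpha)/2}\big)$.
\end{lemma}

Fix an integer $L\ge1$. An $(L,L)$-diagram can have a large norm only if it has a cut smaller than $L$. The following diagrams describe what lies on one side of such a cut.

\begin{definition}[Left Diagram]
An $(L,b)$-diagram is a \emph{left diagram} if no edge joins two column legs and $2\col(U)<\delta(U)$ for every nonempty set of nodes $U$.
\end{definition}

\begin{lemma}[Factorization]\label{lem:factor}
\leavevmode
\begin{enumerate}
\item[(i)] Every $(L,L)$-diagram $\alpha$ can be written as $\sigma\rho\,{\sigma'}\T$, where $\sigma,\sigma'$ are left diagrams with $b=\kappa(\alpha)$ column legs and $\rho$ is a $(b,b)$-diagram with $\kappa(\rho)=b$.
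\item[(ii)] The diagram $\rho$ has no node if and only if $\alpha=\sigma{\sigma'}\T$ for some pair of left diagrams. There are then exactly $b!$ such pairs, all with $b$ column legs.
\item[(iii)] For every factorization as in (i) or (ii), $M_\alpha-M_\sigma M_\rho M_{\sigma'}\T$ is a linear combination, with coefficients $O(n^{-1/2})$, of matrices of $(L,L)$-diagrams with fewer nodes than $\alpha$. In case (ii), $M_\rho$ is the identity.
\end{enumerate}
\end{lemma}

We call the passage from $(\sigma,\sigma')$ to $\sigma{\sigma'}\T$ \emph{folding}. A fold can double the number of nodes, so repeated folding and permutation of legs could a priori produce arbitrarily large diagrams. The next lemma shows that this does not happen.

\begin{definition}[Tame Diagram]
For $B\ge1$, a diagram is \emph{$B$-tame} if $|U|\le B\,2^{\delta(U)}$ for every set of nodes $U$. Let $\cA_B$ be the set of $B$-tame $(L,L)$-diagrams, and let $\cL_B$ be the set of $B$-tame left diagrams.
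\end{definition}

\begin{lemma}[Finite Closure]\label{lem:closure}
The sets $\cA_B$ and $\cL_B$ are finite, and $\cA_B$ is invariant under permutations of the $2L$ legs. The factors $\sigma,\sigma'$ of a diagram in $\cA_B$ belong to $\cL_B$. Conversely, if $\sigma,\sigma'\in\cL_B$ have equally many column legs, then $\sigma{\sigma'}\T\in\cA_B$.
\end{lemma}

\subsection{Value of the Relaxation}

Consider all the ways of writing $|x|^{2L}$ as a sum of squares:
\[
\cK_L=\big\{K\succeq0:\ K=\Pi_LK\Pi_L,\ \ \langle x^{\otimes L},Kx^{\otimes L}\rangle=|x|^{2L}\text{ for all }x\in\R^n\big\}.
\]
These matrices have trace $O(n^L)$, while $\|M_\alpha\|$ can be as large as $n^{L/2}$. The key estimate says that no element of $\cK_L$ can exploit these large norms, even if it is chosen after seeing $G$.

\begin{proposition}[Gram Matrices]\label{prop:gram}
For every $(L,L)$-diagram $\alpha$,
\[
\sup_{K\in\cK_L}|\langle K,M_\alpha\rangle|=O_P(n^L).
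\]
\end{proposition}

An SoS proof that $|G(x)|\le c$ on the sphere produces an element of $\cK_L$ that contains the square of $G/c$. Proposition~\ref{prop:gram} then prevents $c$ from being small, which gives the lower bound in the next theorem.

\begin{theorem}[Value at Every Level]\label{thm:value}
Let $p\ge3$. There is a constant $C_p$, and for every $\ell\ge p$ there is a constant $c_{p,\ell}>0$, such that $\lambda_\ell=\E\sos_\ell(Z)$ satisfies
\[
c_{p,\ell}\;n^{(p-2)/4}\le\lambda_\ell\le C_p\,(n/\ell)^{(p-2)/4}\qquad\text{for all }n\ge n_0(p,\ell).
\]
Moreover, $\sos_\ell(Z)/\lambda_\ell\to1$ almost surely.
\end{theorem}

By monotonicity, the lower bound also holds at the levels $p/2\le\ell<p$. For comparison, the true maximum of $Z(x)$ on the sphere is $O(1)$ \citep{MR14}.

\subsection{Phase Transition}

We return to the spiked model~\eqref{eq:model}.

\begin{theorem}[Phase Transition]\label{thm:transition}
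Let $p\ge4$ be even, let $\ell\ge p$, and let $\lambda=\tau\lambda_\ell$ with $\tau\ge0$ fixed. Let $\pE$ be any pseudo-expectation attaining $\sos_\ell(X)$. Then, almost surely,
\[
\frac{\sos_\ell(X)}{\lambda_\ell}\to\max(1,\tau)
\qquad\text{and}\qquad
\pE\langle v,x\rangle^2\to
\begin{cases}0&\text{if }\tau<1,\\ 1&\text{if }\tau>1.\end{cases}
\]
For $\tau>1$, the leading eigenvector $\hat v$ of $\pE xx\T$ therefore satisfies $|\langle\hat v,v\rangle|\to1$.
\end{theorem}

\begin{remark}[Comparison with Unfolding]
For the square unfolding, normalized so that its threshold is $\tau=1$, the top eigenvalue on the noise is $2$. Above the threshold, the top eigenvalue is $\tau+\tau^{-1}$ and the squared overlap with the lifted signal is $1-\tau^{-2}$ \citep{SMG26}. For SoS, the recovery threshold coincides with the value on the noise, and the overlap is discontinuous.
\end{remark}

\begin{corollary}[Scale of the Hierarchy]\label{cor:scale}
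Let $p\ge3$. The following statements hold almost surely.
\begin{enumerate}
\item[(i)] If $\lambda\ge\varepsilon\,n^{(p-2)/4}$ and $\ell\ge\max\{p,(5C_p/\varepsilon)^{4/(p-2)}\}$, then $\langle\hat v,v\rangle^2\ge1/2$ for all large $n$.
\item[(ii)] If $\lambda=o(n^{(p-2)/4})$, then for every fixed $\ell\ge p$ we have $\sos_\ell(X)\sim\sos_\ell(Z)$ and $\max_{|x|=1}X(x)=o(\sos_\ell(X))$. If $p$ is even, then also $\pE\langle v,x\rangle^2\to0$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have shown that the scale $n^{(p-2)/4}$ reached by unfolding is the exact scale of every fixed level $\ell\ge p$ of the SoS hierarchy. Hypersymmetry does matter, since exploiting more of it drives the constant to zero. At a fixed level, however, it never changes the order of magnitude.

Three questions are not settled here. First, our constant $c_{p,\ell}$ comes from diagrams with exponentially many nodes in $\ell$, and it is far from the upper bound $C_p\ell^{-(p-2)/4}$. We expect the upper bound to give the true dependence on $\ell$. Second, the threshold in Theorem~\ref{thm:transition} is the deterministic sequence $\lambda_\ell$, and we have not proved that $\lambda_\ell/n^{(p-2)/4}$ converges. Third, the sharp transition is proved only for even $p$, because Lemma~\ref{lem:stability} uses a homogeneous certificate.

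Our negative results concern the value and the overlap of the relaxation. They do not exclude every way of post-processing its solution, nor algorithms outside the hierarchy. It would be interesting to know whether the finite closure argument extends to Boolean signals or to planted clique, where an index can be shared by more than two random entries.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Norm of a Diagram (Lemma~\ref{lem:norm})}

\emph{One node.} Let $(b_{ij})$, with $i\in[N]$ and $j\in[N']$, be annihilation operators in orthonormal directions. For $h_j\in\cP_m$, the commutation relations and Cauchy--Schwarz give, with norms in $L^2$,
\begin{equation}\label{eq:onenode}
\sum_i\Big\|\sum_jb_{ij}^*h_j\Big\|^2
=N\sum_j\|h_j\|^2+\sum_{i,j,j'}\langle b_{ij'}h_j,b_{ij}h_{j'}\rangle
\le(N+m)\sum_j\|h_j\|^2 .
\end{equation}
So a matrix of creation operators with $N$ rows has $\|\cdot\|_*\le\sqrt{N+m}$, whatever its number of columns. The same bound holds for its adjoint.

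\emph{One cut.} Fix $S$, and order the nodes with those of $V_\alpha\setminus S$ first. Up to the factor $n^{-p|\alpha|/4}$, the operator $O_{\alpha,S}$ is a composition. It contracts the edges joining two column legs, applies the nodes one at a time, and then creates the edges joining two row legs. Each step acts as the identity on the other indices. All annihilations precede all creations, so the compression of the product to $\cP_m$ is the product of the compressions.

For $u\in S$, let $d(u)$ count the edges from $u$ to row legs and later nodes. For $u\notin S$, let $d(u)$ count the edges from $u$ to column legs and earlier nodes. By~\eqref{eq:onenode}, the node $u$ contributes a factor $(n^{d(u)}+m)^{1/2}$. Each edge joining two row legs, two column legs, or two ports of one node contributes a factor $\sqrt n$. Every uncut edge is counted exactly once in this way, and no cut edge is counted. There are $(p|\alpha|+a+b)/2$ edges in total, so
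\begin{equation}\label{eq:onecut}
\|O_{\alpha,S}\|_*\le n^{(a+b)/4-\kappa_\alpha(S)/2}\prod_{u\in V_\alpha}\big(1+m\,n^{-d(u)}\big)^{1/2}.
\end{equation}

\emph{Summing over cuts.} Assume first that every connected component of $\alpha$ has a leg. If $S$ is not a minimum cut, then~\eqref{eq:onecut} gains a factor $n^{-1/2}$, which absorbs the powers of $m$.

Now let $S$ be a minimum cut. Every component of the graph induced on $S$ is adjacent to a row leg, since otherwise removing it from $S$ would decrease the cut. Similarly, every component induced on $V_\alpha\setminus S$ is adjacent to a column leg. Order $S$ by decreasing distance, within $S$, to the row legs. Order its complement by increasing distance, within the complement, to the column legs. Then $d(u)\ge1$ for all $u$, and the product in~\eqref{eq:onecut} is $1+o(1)$. Lemma~\ref{lem:transfer} gives the claim.

\emph{Components without legs.} In general, write $\alpha$ as a disjoint union of $\beta$ and $\gamma$, where $\gamma$ collects the components without legs. Then $\kappa(\alpha)=\kappa(\beta)$. The scalar $M_\gamma$ has a coefficient tensor of unit Frobenius norm, so $\E M_\gamma^2\le|\gamma|!$. Write $G=(G'+G'')/\sqrt2$ with $G',G''$ independent and standard. Conditional expectation acts on a Wick product factor by factor, so
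\[
M_\alpha(G)=2^{|\alpha|/2}\,\E\big[M_\beta(G')M_\gamma(G'')\mid G\big].
\]
Jensen's inequality gives $\E\|M_\alpha\|=O(\E\|M_\beta\|)$. \qed

\subsection{Factorization (Lemma~\ref{lem:factor})}

(i) The cut function $\kappa_\alpha$ is submodular, so it has a smallest minimizer $S_-$ and a largest minimizer $S_+\supseteq S_-$. Sever the $b$ edges of each of these two cuts and number them arbitrarily. This writes $\alpha=\sigma\rho\,{\sigma'}\T$, where the three factors have node sets $S_-$, $S_+\setminus S_-$ and $V_\alpha\setminus S_+$. An edge lying in both cuts becomes an edge of $\rho$ from a row leg to a column leg.

No edge of $\sigma$ joins two column legs. For nonempty $U\subseteq S_-$, the minimality of $S_-$ gives, with $\delta$ and $\col$ computed in $\sigma$,
\[
0<\kappa_\alpha(S_-\setminus U)-\kappa_\alpha(S_-)=\delta(U)-2\col(U).
\]
So $\sigma$ is a left diagram, and by symmetry so is $\sigma'$. Finally, $\kappa_\rho(U)=\kappa_\alpha(S_-\cup U)\ge b$, with equality for $U=\varnothing$.

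(ii) If $\rho$ has no node, it is a permutation, which we absorb in $\sigma'$. Conversely, let $\alpha=\sigma{\sigma'}\T$, where $\sigma,\sigma'$ are left diagrams with $b'$ column legs. For $U\subseteq V_\sigma$ and $U'\subseteq V_{\sigma'}$, let $e(U,U')$ count the edges between them. Then
\[
\kappa_\alpha\big((V_\sigma\setminus U)\cup U'\big)=b'+\big(\delta(U)-2\col(U)\big)+\big(\delta(U')-2\col(U')\big)+2e(U,U').
\]
Hence $V_\sigma$ is the unique minimizer, $b'=b$, and $S_-=S_+$. The pair $(\sigma,\sigma')$ is therefore determined by a numbering of the $b$ cut edges. Every component of a left diagram contains a row leg, and ports are numbered, so an automorphism fixing the row legs is trivial. The $b!$ numberings thus give distinct pairs.

(iii) Let $\sigma$ be a left diagram, let $\beta$ be any diagram of compatible size, and expand $M_\sigma M_\beta$ by~\eqref{eq:wick}. Consider a term in which $U\subseteq V_\sigma$ is the set of matched nodes. Each closed loop contains an edge of $\sigma$ whose two ends are ports of $U$ or column legs. There are $(p|U|-\delta(U))/2+\col(U)$ such edges. The exponent of $n$ in this term is therefore at most
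\[
\col(U)-\delta(U)/2,
\]
which is at most $-1/2$ if $U\ne\varnothing$. The term $U=\varnothing$ is $M_{\sigma\beta}$. Apply this to $M_\sigma M_\rho$, and then apply the transposed statement to the product of each resulting term with $M_{\sigma'}\T$. \qed

\subsection{Finite Closure (Lemma~\ref{lem:closure})}

A left diagram has at most $L$ column legs, as one sees by applying the definition to the set of all nodes. So the diagrams in $\cA_B$ and $\cL_B$ have at most $2L$ legs, and by tameness at most $B4^L$ nodes. This proves finiteness. Permuting the legs does not change $\delta$, and neither does passing from $\alpha$ to $\sigma$ or $\sigma'$.

It remains to treat a fold. Let $U\subseteq V_\sigma$ and $U'\subseteq V_{\sigma'}$. If one of them is empty, there is nothing to prove. Otherwise, in $\sigma{\sigma'}\T$,
\[
\delta(U\cup U')=\delta(U)+\delta(U')-2e(U,U').
\]
We have $2e(U,U')\le2\col(U)<\delta(U)$, and likewise $2e(U,U')<\delta(U')$. Therefore $\delta(U\cup U')\ge1+\max(\delta(U),\delta(U'))$, and
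\[
|U\cup U'|\le B2^{\delta(U)}+B2^{\delta(U')}\le B2^{\delta(U\cup U')}.
\]
So $\sigma{\sigma'}\T$ is $B$-tame. \qed

\subsection{Gram Matrices (Proposition~\ref{prop:gram})}

For $K\in\cK_L$, set $k(\alpha)=n^{-L}\langle K,M_\alpha\rangle$, and let
\[
N_B=\sup_{K\in\cK_L}\ \max_{\alpha\in\cA_B}|k(\alpha)|.
\]
A diagram with at most $B$ nodes is $B$-tame, so it suffices to prove that $N_B=O_P(1)$ for every $B$.

\paragraph{Step 1: a crude bound.} Let $g$ be a standard Gaussian vector in $\R^n$. For a symmetric tensor $u$, the top Wiener chaos gives $\E\langle u,g^{\otimes L}\rangle^2\ge L!\,|u|^2$. Hence $L!\tr K\le\E|g|^{2L}=O(n^L)$. By Lemma~\ref{lem:norm}, $\|M_\alpha\|=O_P(n^{L/2})$. Thus
\begin{equation}\label{eq:crude}
N_B=O_P(n^{L/2})\qquad\text{for every }B.
\end{equation}

\paragraph{Step 2: weights.} Fix $B$. Let $r$ bound the number of edges of the diagrams in $\cL_B$; it does not depend on $n$. Let $t\in(\R^r)^{\otimes p}$ and $z\in\R^r$ have independent standard Gaussian entries.

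For $\alpha\in\cA_B$, place $t$ at each node and $z$ on each leg, and contract along the edges, without Wick ordering. Let $w(\alpha)$ be the expectation of the resulting number. It is invariant under permutations of the legs. For $\sigma\in\cL_B$ with $b$ column legs, do the same with $z$ on the row legs only. This gives a tensor $\chi_\sigma(t,z)\in(\R^r)^{\otimes b}$, and
\[
w(\sigma{\sigma'}\T)=\E\langle\chi_\sigma,\chi_{\sigma'}\rangle .
\]
Let $\cL_{B,b}$ be the part of $\cL_B$ with $b$ column legs. Call a family $(\xi_\sigma)$ \emph{row-invariant} if $\xi_\sigma$ is unchanged when the row legs of $\sigma$ are permuted. We claim that there is $\theta>0$, independent of $n$, such that
\begin{equation}\label{eq:coercive}
\frac1{b!}\sum_{\sigma,\sigma'\in\cL_{B,b}}w(\sigma{\sigma'}\T)\,\langle\xi_\sigma,\xi_{\sigma'}\rangle\ \ge\ \theta\sum_{\sigma\in\cL_{B,b}}\|\xi_\sigma\|_F^2
\end{equation}
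for every $b$ and every row-invariant family of matrices.

Working entry by entry, we may assume that the $\xi_\sigma$ are real numbers. The left-hand side is then $\E|\sum_\sigma\xi_\sigma\chi_\sigma|^2/b!$. Since $\cL_B$ is finite, it suffices to show that this vanishes only for $\xi=0$.

Suppose that $\sum_\sigma\xi_\sigma\chi_\sigma$ is the zero polynomial. Fix $\sigma_0$ and label its edges injectively by $[r]$. This labeling singles out one coordinate of $(\R^r)^{\otimes b}$ and one monomial in $(t,z)$. If that monomial occurs in that coordinate of $\chi_\sigma$, then each label occurs on exactly two ports or legs of $\sigma$, and this determines the edges of $\sigma$. So $\sigma$ equals $\sigma_0$ up to a permutation of the row legs. By row-invariance, the coefficient of the monomial is a positive multiple of $\xi_{\sigma_0}$. Hence $\xi_{\sigma_0}=0$, which proves~\eqref{eq:coercive}.

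\paragraph{Step 3: a hypersymmetric test matrix.} Fix a factorization $\sigma\rho\,{\sigma'}\T$ of each $\alpha\in\cA_B$, and set
\[
R=1+\max_{\alpha\in\cA_B}\big(\|M_\rho\|+n^{-L}|\tr M_\alpha|\big).
\]
Taking the trace creates at most $L$ closed loops and leaves a diagram without legs. So Lemma~\ref{lem:norm} gives $R=O_P(1)$. For $0<\varepsilon\le1$, define
\[
H=\sum_{\alpha\in\cA_B}\varepsilon^{|\alpha|}\,w(\alpha)\,M_\alpha .
\]
This matrix is invariant under all permutations of its $2L$ indices. Since $K$ and the identity represent the same form, $\langle K,H\rangle=\tr H$. Therefore
\begin{equation}\label{eq:upperH}
\sum_{\alpha\in\cA_B}\varepsilon^{|\alpha|}w(\alpha)k(\alpha)\le CR .
\end{equation}
Here and below, $C$ depends only on $p$, $L$ and $B$.

For $\sigma\in\cL_B$, let $\xi_\sigma=\varepsilon^{|\sigma|}n^{-L/2}K^{1/2}M_\sigma$. This family is row-invariant because $K=\Pi K\Pi$. Let $B'=B4^L$, so that $\cA_{B'}$ contains all the error diagrams of Lemma~\ref{lem:factor}(iii). For every $\alpha\in\cA_B$,
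\begin{equation}\label{eq:approx}
\big|\varepsilon^{|\alpha|}k(\alpha)-\varepsilon^{|\rho|}\langle\xi_\sigma M_\rho,\xi_{\sigma'}\rangle\big|\le Cn^{-1/2}N_{B'} .
\end{equation}

Write $\Xi=\sum_{\sigma\in\cL_B}\|\xi_\sigma\|_F^2$, and insert~\eqref{eq:approx} in~\eqref{eq:upperH}. The diagrams with $|\rho|\ge1$ contribute at least $-C\varepsilon R\,\Xi$. By Lemmas~\ref{lem:factor}(ii) and~\ref{lem:closure}, the diagrams with $|\rho|=0$ are exactly the folds of \emph{all} pairs in $\cL_{B,b}\times\cL_{B,b}$, for $0\le b\le L$, and each arises from $b!$ pairs. By~\eqref{eq:coercive}, they contribute at least $\theta\,\Xi$. Thus
\[
(\theta-C\varepsilon R)\,\Xi\le CR+Cn^{-1/2}N_{B'} .
\]

These inequalities hold for every realization of $G$. So we may take $\varepsilon=\min(1,\theta/(2CR))$, for which $1/\varepsilon=O_P(1)$. This bounds $\Xi$ uniformly in $K$. Going back to~\eqref{eq:approx}, we obtain
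\begin{equation}\label{eq:recursion}
N_B\le O_P(1)\,\big(1+n^{-1/2}N_{B'}\big).
\end{equation}

\paragraph{Step 4: iteration.} Inequality~\eqref{eq:recursion} holds for every $B$. Applying it $L$ times gives $N_B\le O_P(1)(1+n^{-L/2}N_{B''})$ for some $B''$ independent of $n$. By~\eqref{eq:crude}, $N_B=O_P(1)$. \qed

\subsection{Lower Bound (Theorem~\ref{thm:value})}

Let $c=1+\max(\sos_\ell(G),\sos_\ell(-G))$ and $L=2\ell$. By (F2), both $c-G(x)$ and $c+G(x)$ are sums of squares on the sphere, and so is their product. By (F3),
\[
c^2|x|^{2L}-G(x)^2|x|^{2L-2p}=\langle x^{\otimes L},K_0\,x^{\otimes L}\rangle
\]
for some $K_0=\Pi K_0\Pi\succeq0$.

Let $\sigma$ be the left diagram with one node, attached to the first $p$ row legs, and with $L-p$ edges joining the other row legs to the column legs in order. Then $M_\sigma=n^{-p/4}\operatorname{vec}(G)\otimes I_{n^{L-p}}$. Set $A=n^{p/4}\,\Pi M_\sigma$. Since $|A\T x^{\otimes L}|^2=G(x)^2|x|^{2L-2p}$, the matrix $K=c^{-2}(AA\T+K_0)$ belongs to $\cK_L$. By Lemma~\ref{lem:factor}(iii) and Proposition~\ref{prop:gram},
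\[
\langle K,M_\sigma M_\sigma\T\rangle=O_P(n^L).
\]
On the other hand, $A$ has $n^{L-p}$ columns, so
\[
\langle K,M_\sigma M_\sigma\T\rangle\ge c^{-2}n^{-p/2}\|A\T A\|_F^2\ge c^{-2}n^{p/2-L}\|A\|_F^4 .
\]
By Schur's lemma, the partial trace of $\Pi_L$ over $L-p$ factors is $(n_L/n_p)\Pi_p$. Hence $\|A\|_F^2=(n_L/n_p)\|\Pi_pG\|_F^2$, which is asymptotic in probability to $n_L\ge n^L/L!$. Comparing the two estimates gives $n^{p/2}/c^2=O_P(1)$.

By (F4), $\sos_\ell(G)$ and $\sos_\ell(-G)$ are within $O_P(1)$ of their common mean. Therefore
\[
\liminf_{n\to\infty}\ n^{-p/4}\,\E\sos_\ell(G)>0.
\]
Multiplying by $\sqrt{p/n}$ gives the lower bound on $\lambda_\ell$. Almost sure convergence follows from (F4) and the Borel--Cantelli lemma. \qed

\subsection{Upper Bound (Theorem~\ref{thm:value})}\label{app:upper}

Let $h=\lfloor p/2\rfloor$. Consider a node whose ports $1,\dots,h$ are attached to row legs and whose ports $h+1,\dots,2h$ are attached to column legs. We define an $(r,r)$-diagram $\omega$ and a form $y$ of degree $2r$ as follows.
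\begin{itemize}
\item For even $p$, $\omega$ is one such node, $r=p/2$, and $y=n^{-p/4}G(x)$.
\item For odd $p$, $\omega$ consists of two such nodes with their last ports joined, $r=p-1$, and $y=n^{-p/2}|G(x^{\otimes(p-1)},\cdot)|^2$. In this case (F1) gives $n^{-p/4}\pE G(x)\le(\pE y)^{1/2}$.
\end{itemize}
In both cases it suffices to prove that $\E\sos_\ell(y)\le C\ell^{-(r-1)/2}+o(1)$, where $C$ denotes constants depending only on $p$.

Let $\omega^s$ be the disjoint union of $s$ copies of $\omega$. On the sphere, $G(x)$ is a standard Gaussian variable and $G(x^{\otimes(p-1)},\cdot)$ is a standard Gaussian vector. Their Wick powers are given by Hermite and Laguerre polynomials. Since $p\ge3$, we get on the sphere
\begin{equation}\label{eq:power}
\langle x^{\otimes rs},M_{\omega^s}\,x^{\otimes rs}\rangle=y^s+\sum_{i<s}o(1)\,y^i,
\end{equation}
with deterministic coefficients.

If $p\le\ell<2r$, take $s=1$ and use $\E\|M_\omega\|\le2+o(1)$, which follows from~\eqref{eq:onecut} and Lemma~\ref{lem:transfer}. Otherwise, let $s$ be the largest even integer with $rs\le\ell$. Nonnegative univariate polynomials are sums of squares, so $|\pE y^i|\le1+\pE y^s$ and $\pE y\le(\pE y^s)^{1/s}$. By~\eqref{eq:power} and Jensen's inequality, it remains to prove
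\begin{equation}\label{eq:symnorm}
\E\|\Pi M_{\omega^s}\Pi\|\le\big(Cs^{-(r-1)/2}\big)^s+o(1).
\end{equation}

Let $A_j$ be the pure creation part of $M_{\omega^j}$, that is, $O_{\omega^j,S}$ with $S$ the set of all nodes. We claim that
\begin{equation}\label{eq:creation}
\|\Pi A_j\|_*^2\le\frac{2^j\,j!}{(rj)!}+o(1).
\end{equation}
Write $\Pi$ as the average of the $(rj)!$ permutation operators $P$. Expand $A_j^*PA_j$ in normal order, as a sum over partial matchings between its $d$ annihilated and $d$ created nodes. By~\eqref{eq:onecut}, each term has norm at most $n^{-pd/2+l+u/2}$ times a power of $\log n$, where $l$ counts the closed loops and $u$ counts the uncut edges. There is no logarithm when all nodes are matched.

Matchings preserve port numbers, so we can count each group of ports separately.
\begin{itemize}
\item Through the ports $1,\dots,h$, every path joins a created node to an annihilated node, so it is cut. There are at most $hd$ loops. Equality requires that all nodes are matched and that $P$ is induced by the matching.
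\item Through the ports $h+1,\dots,2h$, there are no loops and every path is cut.
\item For odd $p$, there are $d$ edges at the last ports. A loop uses at least two of them, so they contribute at most $d/2$ to $l+u/2$. When all nodes are matched, equality requires that copies of $\omega$ are matched to copies of $\omega$.
\end{itemize}
So the exponent of $n$ is at most $0$, and it is negative except for at most $2^jj!$ choices of $P$ and of the matching. This proves~\eqref{eq:creation}. The same bound holds with $\omega\T$ in place of $\omega$.

The minimum cuts of $\omega^s$ are the unions of copies of $\omega$, and the other cuts contribute $o(1)$. For a union of $j$ copies, $O_{\omega^s,S}$ is the product of $A_j$ on these copies and of the adjoint of the pure creation part of $(\omega\T)^{s-j}$ on the others. The projector $\Pi$ absorbs the symmetrization over any subset of the legs. Lemma~\ref{lem:transfer} now gives
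\[
\E\|\Pi M_{\omega^s}\Pi\|\le\sum_{j=0}^s\binom sj\Big(\frac{2^s\,j!\,(s-j)!}{(rj)!\,(rs-rj)!}\Big)^{1/2}+o(1)
\le2^s\Big(\frac{2^{s+rs}\,s!}{(rs)!}\Big)^{1/2}+o(1),
\]
which implies~\eqref{eq:symnorm}. \qed

\subsection{Phase Transition (Theorem~\ref{thm:transition})}

Let $p=2q$, $f=n^{-p/4}G$ and $c_n=\E\sos_\ell(f)$. By Theorem~\ref{thm:value}, $c_n\asymp1$. Let $W$ be the square unfolding of $f$, so that $\E\|W\|\le2$.

The idea is to replace the component of $x$ along $v$ by an independent, nearly optimal solution of the pure-noise problem. This shows that putting mass on $v$ has a cost in the noise term. We need three lemmas.

\begin{lemma}[Removing a Direction]\label{lem:remove}
Let $v$ be a deterministic unit vector, and set $s=\langle v,x\rangle$ and $y=x-sv$. Then $\E\sup_{\pE}|\pE f(x)-\pE f(y)|\to0$.
\end{lemma}
\begin{proof}
The difference $G(x)-G(y)$ is a finite sum of terms $s^{p-b}G_b(y)$ with $b\le p-1$, where $G_b$ is a tensor of order $b$ with independent standard Gaussian entries. For $b\le p-2$, (F1) bounds such a term by the norm of the most balanced unfolding of $G_b$, whose expectation is at most $2n^{(q-1)/2}$. For $b=p-1$, let $\omega$ be the diagram of Appendix~\ref{app:upper} for the odd order $b$. Then (F1) gives
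\[
|\pE\,sG_b(y)|^2\le\pE|G_b(y^{\otimes(b-1)},\cdot)|^2\le n^{b/2}\|M_\omega(G_b)\|+n .
\]
All the terms are thus $o(n^{p/4})$ in expectation.
\end{proof}

The next lemma deals with vectors that are only approximately of unit norm. In it, $\pE$ is either a level-$\ell$ pseudo-expectation or the product of two, in separate groups of variables. A product is nonnegative on the squares of polynomials of degree at most $\ell$ in each group. We call a polynomial \emph{linear} if it has degree at most one in each group.

\begin{lemma}[Stability]\label{lem:stability}
Let $z$ be a vector of linear polynomials, and let $\varphi,\psi$ be linear. Suppose that, on the sphere or the product of spheres, $|z|^2=1+\varphi\psi$, and that $4-|z|^2$, $4-\varphi^2$ and $4-\psi^2$ are sums of squares of linear polynomials. Then every form $F(z)=\langle z^{\otimes q},Az^{\otimes q}\rangle$ satisfies
\[
\pE F(z)\le\sos_\ell(F)+C_\ell\,\|A\|\,(\pE\psi^2)^{1/2}.
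\]
\end{lemma}
\begin{proof}
For $c>\sos_\ell(F)$, (F2) and (F3) show that $c|z|^{2\ell}-F(z)|z|^{2\ell-p}$ is a sum of squares. Hence
\[
\pE F(z)(1+\varphi\psi)^{\ell-q}\le c\,\pE(1+\varphi\psi)^\ell .
\]
Expand both sides. For $1\le j\le\ell$, (F1) gives $|\pE\varphi^j\psi^j|\le C_\ell(\pE\psi^2)^{1/2}$. For $1\le j\le\ell-q$, it gives
\[
|\pE F(z)\varphi^j\psi^j|\le\|A\|\big(\pE|z|^p\varphi^{2j}\ \pE|z|^p\psi^{2j}\big)^{1/2}\le C_\ell\|A\|(\pE\psi^2)^{1/2}.
\]
Let $c$ decrease to $\sos_\ell(F)$, whose absolute value is at most $\|A\|$.
\end{proof}

\begin{lemma}[Restriction]\label{lem:restrict}
Fix $k\ge1$. With probability tending to one, $\sos_\ell(f|_E)\ge c_n-o(1)$ simultaneously for all subspaces $E$ of codimension $k$.
\end{lemma}
\begin{proof}
Let $S(n)=\E\sos_\ell(G)$ in dimension $n$. Take an optimal $\pE$ and an independent uniform unit vector $v$, and define $s,y$ as in Lemma~\ref{lem:remove}. The average of $\pE s^2$ over $v$ is $1/n$. Apply Lemma~\ref{lem:remove}, and then Lemma~\ref{lem:stability} in $v^\perp$ with $z=y$ and $\varphi=-\psi=s$. Taking expectations gives $S(n)\le S(n-1)+o(n^{p/4})$. Hence $S(n-k)\ge S(n)-o(n^{p/4})$.

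For a fixed $E$, the variable $\sos_\ell(G|_E)$ has mean $S(n-k)$ and satisfies (F4). Applying an orthogonal map $O$ to $E$ changes it by at most $p\|O-I\|\,\|G\|_F$. The subspaces of codimension $k$ have an $n^{-p}$-net of size $\exp(O(n\log n))$. By a union bound, the deviation is $O(\sqrt{n\log n})=o(n^{p/4})$, uniformly in $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Let $s=\langle v,x\rangle$ and $y=x-sv$. We first show that
\begin{equation}\label{eq:splice}
\pE f(x)\le c_n\,(1-\pE s^p)+o_P(1),\qquad\text{uniformly in }\pE .
\end{equation}
Fix $k$. Given $\pE$, let $E$ be the orthogonal complement of the $k$ leading eigenvectors of $\pE yy\T$. By Lemma~\ref{lem:restrict}, there is a pseudo-expectation $\pE'$ on the unit sphere of $E$, in new variables $y'$, with $\pE'f(y')\ge c_n-o_P(1)$. Since $p$ is even, we may take $\pE'$ invariant under $y'\mapsto-y'$. Under the product $\pE''=\pE\otimes\pE'$, set
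\[
z=y+sy',\qquad\varphi=2s,\qquad\psi=\langle y,y'\rangle .
\]
Then $|z|^2=1+\varphi\psi$. The other hypotheses of Lemma~\ref{lem:stability} follow from the identities
\[
2-|z|^2=|y-sy'|^2,\qquad 4-\varphi^2=4|y|^2,\qquad 1-\psi^2=s^2+\sum_{i<j}(y_iy'_j-y_jy'_i)^2 .
\]
By the choice of $E$, we have $\pE''\psi^2\le1/k$. Therefore
\begin{equation}\label{eq:z}
\pE''f(z)\le\sos_\ell(f)+C_\ell\|W\|\,k^{-1/2}.
\end{equation}

Now expand $f(y+sy')$. Two of the terms give $\pE f(y)+\pE s^p\,\pE'f(y')$. Up to the order of the indices, each of the others equals
\[
\big\langle f,\ \pE'{y'}^{\otimes a}\otimes\pE s^ay^{\otimes(p-a)}\big\rangle,\qquad0<a<p .
\]
This vanishes for odd $a$. For even $a$, both moment tensors unfold into positive semidefinite matrices of trace at most one and size at most $n^{q-1}$. The term is then bounded by $\sup|\langle f,u\otimes u\otimes u'\otimes u'\rangle|$ over unit vectors $u,u'$ of these sizes. A net argument bounds this supremum by $O_P(n^{(q-1)/2-p/4})=o_P(1)$.

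Combining this with~\eqref{eq:z}, Lemma~\ref{lem:remove} and (F4) gives~\eqref{eq:splice} with an additional error $C_\ell\|W\|k^{-1/2}$. Since $k$ is arbitrary, \eqref{eq:splice} follows.

Let $\Phi(\tau)=\sos_\ell(X)/\lambda_\ell=\max_{\pE}\big(\tau\,\pE s^p+\pE f/c_n\big)$. Since $0\le\pE s^p\le1$, inequality~\eqref{eq:splice} gives $\Phi(\tau)\le\max(1,\tau)+o_P(1)$. The point mass at $v$ and an optimizer for the noise give the matching lower bound. By (F4) and the Borel--Cantelli lemma, the convergence is almost sure.

Finally, if $\pE$ is optimal at $\tau$, then
\begin{equation}\label{eq:subgradient}
\Phi(1)\ge\Phi(\tau)+(1-\tau)\,\pE s^p .
\end{equation}
So $\pE s^p\to0$ if $\tau<1$, and $\pE s^p\to1$ if $\tau>1$. The same limits hold for $\pE s^2$, because $\pE s^p\le\pE s^2\le(\pE s^p)^{2/p}$. The matrix $\pE xx\T$ is positive semidefinite with trace one, which gives the claim about $\hat v$.
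\end{proof}

\subsection{Scale of the Hierarchy (Corollary~\ref{cor:scale})}

(i) By Theorem~\ref{thm:value}, $\lambda_\ell\le\lambda/5$ for large $n$. Comparing an optimal $\pE$ with the point mass at $v$ gives $\lambda\,\pE s^p\ge\lambda+Z(v)-\sos_\ell(Z)$. Hence, for all large $n$,
\[
\pE s^2\ge(\pE s^2\;\pE s^{2p-2})^{1/2}\ge\pE s^p\ge3/4 .
\]
The leading eigenvalue of $\pE xx\T$ is then at least $3/4$, and the others sum to at most $1/4$. So $\langle\hat v,v\rangle^2\ge1/2$.

(ii) We have $|\sos_\ell(X)-\sos_\ell(Z)|\le\lambda$ and $\max_{|x|=1}X(x)\le\lambda+O(1)$. By Theorem~\ref{thm:value}, $\tau=\lambda/\lambda_\ell\to0$, which gives the first two claims. The last one follows from~\eqref{eq:subgradient}. \qed

\begin{thebibliography}{99}

\bibitem[Ahn et~al.(2016)]{AMP16}
K.~Ahn, D.~Medarametla, and A.~Potechin. Graph matrices: Norm bounds and applications. arXiv:1604.03423, 2016.

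\bibitem[Bandeira et~al.(2026a)]{BKNPW26a}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Convergence of Kikuchi matrices to $\Gamma$-independent and $q$-Gaussian limits. arXiv:2610.02008, 2026.

\bibitem[Bandeira et~al.(2026b)]{BKNPW26b}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem[Barak et~al.(2019)]{BHKKMP19}
B.~Barak, S.~B. Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra, and A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM Journal on Computing}, 48(2), 2019.

\bibitem[Bhattiprolu et~al.(2017)]{BGL17}
V.~Bhattiprolu, V.~Guruswami, and E.~Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. In \emph{APPROX/RANDOM}, 2017.

\bibitem[de~la Cerda et~al.(2026)]{CPTX26}
S.~de~la Cerda, A.~Potechin, M.~Tulsiani, and J.~Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

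\bibitem[Hastings(2017)]{Has17}
M.~B. Hastings. The asymptotics of quantum max-flow min-cut. \emph{Communications in Mathematical Physics}, 351, 2017.

\bibitem[Hopkins et~al.(2015)]{HSS15}
S.~B. Hopkins, J.~Shi, and D.~Steurer. Tensor principal component analysis via sum-of-square proofs. In \emph{COLT}, 2015.

\bibitem[Hopkins et~al.(2017)]{HKPRSS17}
S.~B. Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm, and D.~Steurer. The power of sum-of-squares for detecting hidden structures. In \emph{FOCS}, 2017.

\bibitem[Janson(1997)]{Jan97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kothari and Xu(2025)]{KX25}
P.~K. Kothari and J.~Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061, 2025.

\bibitem[Kunisky et~al.(2022)]{KWB22}
D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer, 2022.

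\bibitem[Kunisky et~al.(2024)]{KMW24}
D.~Kunisky, C.~Moore, and A.~S. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.

\bibitem[Lasserre(2001)]{Las01}
J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization}, 11(3), 2001.

\bibitem[Li(2025)]{Li25}
Z.~Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.

\bibitem[Montanari and Richard(2014)]{MR14}
A.~Montanari and E.~Richard. A statistical model for tensor PCA. In \emph{NeurIPS}, 2014.

\bibitem[Parrilo(2003)]{Par03}
P.~A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. \emph{Mathematical Programming}, 96, 2003.

\bibitem[Potechin and Rajendran(2020)]{PR20}
A.~Potechin and G.~Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253, 2020.

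\bibitem[Potechin and Xu(2026)]{PX26}
A.~Potechin and J.~Xu. Sharp Lov\'asz-theta bounds on random graphs. arXiv:2609.30064, 2026.

\bibitem[Raghavendra et~al.(2017)]{RRS17}
P.~Raghavendra, S.~Rao, and T.~Schramm. Strongly refuting random CSPs below the spectral threshold. In \emph{STOC}, 2017.

\bibitem[Szegedy(2007)]{Sze07}
B.~Szegedy. Edge coloring models and reflection positivity. \emph{Journal of the American Mathematical Society}, 20(4), 2007.

\bibitem[Szwagier et~al.(2026)]{SMG26}
T.~Szwagier, X.~Mai, and J.~H. de~Morais~Goulart. A random matrix analysis of symmetric tensor unfolding. arXiv:2611.05137, 2026.

\bibitem[Wein et~al.(2019)]{WEM19}
A.~S. Wein, A.~El~Alaoui, and C.~Moore. The Kikuchi hierarchy and tensor PCA. In \emph{FOCS}, 2019.

\end{thebibliography}

\end{document}
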